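# A short proof that deciding emptiness of the split closure is NP-complete in the 0,1 hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee proved that it is NP-complete to decide whether a rational polyhedron has an empty split closure, even for polytopes in the unit hypercube. We give a simpler proof, by reduction from Exact Cover by 3-Sets. Our polytope is cut out of the hypercube by one equation and two inequalities per triple, and its analysis is a short parity argument. All coefficients are small, so the problem is in fact strongly NP-complete.

**Keywords:** Integer programming; Split closure; Exact cover; Strong NP-completeness

## 1 Introduction

Let $P=\{x\in\mathbb R^n: Ax\le b\}$ be a rational polyhedron, regarded as the relaxation of an integer program in which every variable is integer. For each $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$, the *split*

$$S(\pi,\pi_0):=\{x\in\mathbb R^n:\ \pi x\le\pi_0\ \text{ or }\ \pi x\ge\pi_0+1\}$$

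contains $\mathbb Z^n$. An inequality valid for the intersection of $P$ with a split is a *split cut*. Imposing all of these cuts gives the *split closure* of Cook, Kannan, and Schrijver [7],

$$P':=\bigcap_{(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z}\operatorname{conv}\bigl(P\cap S(\pi,\pi_0)\bigr).$$

Thus $P'=\emptyset$ means that one round of split cuts proves the integer program infeasible. Lee [13] determined the complexity of recognizing this situation. We give a new proof of that result, with an additional bound on the coefficients.

**Theorem 1.1.** *Given a rational system $Ax\le b$, it is NP-complete to decide whether $P=\{x\in\mathbb R^n:Ax\le b\}$ has an empty split closure. This remains true when $P\subseteq[0,1]^n$, even if all entries of $A$ and $b$ are integers of absolute value at most $n$.*

Section 2 compares our argument with earlier ones. Section 3 proves the theorem, using only standard linear programming theory and the NP-completeness of exact cover. Section 4 derives strong NP-hardness for several related problems.

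## 2 Related work

Caprara and Letchford [5] proved that separating split cuts is strongly NP-hard, following results of Caprara and Fischetti [4] for $\{0,\frac12\}$-cuts and of Eisenbrand [11] for Chvátal–Gomory cuts. Letchford, Pokutta, and Schulz [14] and Brugger and Schulz [3] obtained strong hardness results for the $\{0,\frac12\}$-closure inside the hypercube.

Emptiness questions have been approached through number problems. Mahajan and Ralphs [15] showed that it is NP-complete to decide whether a polytope is disjoint from some split. Cornuéjols and Li [9] proved NP-completeness for emptiness of the Chvátal closure, and Cornuéjols, Lee, and Li [8] did so inside the hypercube. Their reductions, like Lee's, start from Partition or Equality Knapsack, so they give only weak NP-hardness. We start from the following NP-complete problem [12, problem SP2].

**Exact Cover by 3-Sets.** Given a set $U$ of $3q$ elements and a family $\mathcal F$ of 3-element subsets of $U$, decide whether $q$ members of $\mathcal F$ partition $U$.

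The closest earlier work is Lee's proof [13], the only one we know for emptiness of the split closure in the hypercube. We keep two of its ideas: making the polytope symmetric about the center of the hypercube, and learning about a split by evaluating it at chosen points. The observation that at most $q$ triples covering each element an odd number of times must form an exact cover goes back to the hardness proof for decoding linear codes by Berlekamp, McEliece, and van Tilborg [2]. Parity problems also underlie [4, 11, 14], and to our recollection one reduction in [14] starts from exact cover.

The simplification comes from a different polytope. Lee's polytope is a linear image of another one, defined by a table of vectors with carefully tuned entries, and its inequalities are recovered by Fourier–Motzkin elimination. Five properties of a separating split are then established in turn, using seven kinds of test points. Our polytope is given directly by its inequalities and lies in the hypercube by definition. Two kinds of test points suffice, and we never determine the coefficients of the split. The first kind bounds the size of its support, and the second shows that this support is a cover.

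## 3 Reduction from Exact Cover

Theorem 1.1 follows from two independent lemmas. The first is not new: Lee deduces it from a theorem of Dash, Günlük, and Lodi [10]. We include a proof so that nothing rests on that citation. It combines the mixed integer rounding inequality [16], the restriction to linearly independent rows [1], and the reduction of multipliers from [10]; see also [6, Chapter 5].

**Lemma 3.1.** *Deciding whether a rational polyhedron $P=\{x\in\mathbb R^n:Ax\le b\}$ satisfies $P'=\emptyset$ is in NP.*

*Proof.* Scale the rows so that $A$ and $b$ are integral, and put $s(x):=b-Ax$. Call a row vector $\lambda$ a *multiplier* if $\lambda A\in\mathbb Z^n$. Write $\lambda^+,\lambda^-\ge0$ for its positive and negative parts and $f$ for the fractional part of $\lambda b$. Then

$$(1-f)\,\lambda^+s(x)+f\,\lambda^-s(x)\ \ge\ f(1-f)\tag{1}$$

is a split cut. Indeed, let $x\in P$. If $\lambda Ax\le\lfloor\lambda b\rfloor$, then $\lambda^+s(x)\ge f$. If $\lambda Ax\ge\lfloor\lambda b\rfloor+1$, then $\lambda^-s(x)\ge1-f$.

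Call a multiplier *reduced* if all $|\lambda_i|<1$ and the rows of $A$ indexed by its support are linearly independent. It is then determined by its support and by the integer vector $\lambda A$, whose $j$th entry has absolute value at most $\sum_i|A_{ij}|$. So there are finitely many reduced multipliers, and by Cramer's rule they are rational and of polynomial size.

We show that every $x\in P\setminus P'$ violates (1) for some reduced multiplier. Choose a split with $x\notin\operatorname{conv}(P\cap S(\pi,\pi_0))$, and let $\theta:=\pi x-\pi_0\in(0,1)$ and $s:=s(x)$. The linear program

$$\max\{\pi d:\ -s/\theta\le Ad\le s/(1-\theta)\}$$

has the feasible solution $d=0$. Its value is less than $1$, because a feasible $d$ with $\pi d\ge1$ would place $x$ between the points $x-\theta d$ and $x+(1-\theta)d$ of $P\cap S(\pi,\pi_0)$. A basic optimal dual solution gives a vector $\lambda$, supported on linearly independent rows, with

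$$\lambda A=\pi,\qquad \frac{\sigma}{1-\theta}+\frac{\tau}{\theta}<1,\qquad\text{where }\sigma:=\lambda^+s,\ \ \tau:=\lambda^-s.$$

Since $0\le\sigma<1-\theta$ and $0\le\tau<\theta$, the number $\lambda b=\pi_0+\theta+\sigma-\tau$ has fractional part $f=\theta+\sigma-\tau$. Hence

$$(1-f)\sigma+f\tau-f(1-f)\;=\;\tau-\theta(1-f)\;=\;\theta\sigma+(1-\theta)\tau-\theta(1-\theta)\;<\;0,$$

so $x$ violates (1). Now subtract from each $\lambda_i$ its integer part, rounded toward zero. This gives a reduced multiplier, preserves $f$, and does not increase $\lambda^+$ or $\lambda^-$. Thus $x$ still violates (1).

Therefore $P'$ is described by $Ax\le b$ and the cuts (1) of the reduced multipliers. If $P'=\emptyset$, Helly's theorem gives at most $n+1$ such cuts that, together with $Ax\le b$, are infeasible. Their multipliers form a certificate. We verify it by checking that each $\lambda A$ is integral and solving one linear program. $\square$

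The second lemma is the reduction. Throughout, $u$ denotes the center $(\frac12,\dots,\frac12)$ of the hypercube, and $x(T):=\sum_{i\in T}x_i$.

**Lemma 3.2.** *From an instance of Exact Cover by 3-Sets, one can compute in polynomial time a system of inequalities, with integer entries of absolute value at most $n$, that defines a polytope $P\subseteq[0,1]^n$ containing $u$ for which the following are equivalent:*

*(a) the instance has an exact cover;*

*(b) $P$ is disjoint from some split;*

*(c) $P'=\emptyset$;*

*(d) $u\notin P'$.*

*Proof.* We may assume that $q$ is odd; otherwise add three new elements and the triple that they form. Let $P$ be the set of all $(x,y,z)\in[0,1]^U\times[0,1]^U\times[0,1]^{\mathcal F}$ such that

$$x(U)=y(U),\qquad\quad \bigl|\,2z_T-1-x(T)+y(T)\,\bigr|\le\frac1{q+1}\quad\text{for all }T\in\mathcal F.\tag{2}$$

Here $n=6q+|\mathcal F|$, and clearing denominators gives integer entries of absolute value at most $2q+2\le n$. The polytope contains $u$. It is invariant under the reflection $p\mapsto2u-p$, which only changes the signs of $x(U)-y(U)$ and of the expressions inside the absolute values.

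The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) are immediate. Three claims complete the proof.

**Claim 1.** *(a) implies (b).*

*Proof of Claim.* Sum the inequalities (2) over the $q$ triples of an exact cover $\mathcal C$. The terms in $x$ and $y$ cancel because $x(U)=y(U)$, leaving $|2z(\mathcal C)-q|\le\frac q{q+1}<1$. So, on all of $P$, the sum $z(\mathcal C)$ lies strictly between the consecutive integers $\frac{q-1}2$ and $\frac{q+1}2$. $\diamondsuit$

**Claim 2.** *(d) implies (b).*

*Proof of Claim.* Let $S=S(\pi,\pi_0)$ satisfy $u\notin\operatorname{conv}(P\cap S)$. Then $u\notin S$, and $2\pi u$ is an integer, so $\pi u=\pi_0+\frac12$. Hence the reflection $p\mapsto 2u-p$ preserves $S$ as well as $P$. If $P\cap S$ contained a point $p$, it would also contain $2u-p$, and its convex hull would contain $u$. So $P\cap S=\emptyset$. $\diamondsuit$

**Claim 3.** *(b) implies (a).*

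*Proof of Claim.* By (b), there are integer vectors $\alpha,\beta,\gamma$ such that $\alpha x+\beta y+\gamma z$ takes no integer value on $P$. Put

$$\mathcal C:=\{T\in\mathcal F:\gamma_T\ne0\},\qquad g:=\sum_{T\in\mathcal F}\gamma_T,\qquad g_i:=\sum_{T\ni i}\gamma_T\quad(i\in U).$$

First, $P$ contains every point $(0,0,z)$ with $|z_T-\frac12|\le\frac1{2(q+1)}$ for all $T$. The values at these points fill the closed interval with center $\frac g2$ and radius $\frac{\|\gamma\|_1}{2(q+1)}$. This interval contains no integer, so $g$ is odd and the radius is less than $\frac12$. Hence $|\mathcal C|\le\|\gamma\|_1\le q$.

Second, for $i,j\in U$, take the unit vectors $x=e_i$ and $y=e_j$, and set $z_T=\frac12\bigl(1+x(T)-y(T)\bigr)\in\{0,\frac12,1\}$. This point lies in $P$, and the value there is

$$\alpha_i+\beta_j+\tfrac12(g+g_i-g_j).$$

This is not an integer and $g$ is odd, so $g_i\equiv g_j\pmod 2$. The $g_i$ therefore all have the same parity. Their sum $3g$ is odd, so they are all odd, and in particular nonzero. Hence every element of $U$ lies in a triple of $\mathcal C$.

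Thus at most $q$ triples cover all $3q$ elements, so they form an exact cover. $\diamondsuit$

This proves the lemma, and with Lemma 3.1 it proves Theorem 1.1. $\square$

## 4 Implications

The reduction also recovers the other hardness results of [13, Section 4] and the hardness of emptiness of the Chvátal closure in the hypercube [8], now in the strong sense.

**Corollary 4.1.** *For rational polytopes $P\subseteq[0,1]^n$ given by linear inequalities, each of the following problems is strongly NP-hard:*

*(i) decide whether a given rational point violates a split cut for $P$;*

*(ii) maximize a given linear function over $P'$, or report that $P'=\emptyset$;*

*(iii) for a fixed $k\ge1$, decide whether there are splits $S_1,\dots,S_k$ with $\bigcap_{i=1}^k\operatorname{conv}(P\cap S_i)=\emptyset$;*

*(iv) decide whether the Chvátal closure of $P$ is empty.*

*Proof.* Take the polytope of Lemma 3.2. Problem (i) decides (d), and problem (ii) decides (c). The property in (iii) follows from (b) and implies (c).

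The same is true of the property in (iv). If $\pi_0<\pi x<\pi_0+1$ on $P$, then both $\pi x\le\pi_0$ and $\pi x\ge\pi_0+1$ are Chvátal–Gomory cuts, so the Chvátal closure is empty. Moreover, the Chvátal closure always contains $P'$. $\square$

A nonempty polytope without integer points has split rank $1$ exactly when its split closure is empty.

**Corollary 4.2.** *It is strongly NP-hard to decide whether a rational polytope $P\subseteq[0,1]^n$, given by linear inequalities, has split rank $1$, even when $P$ is nonempty and has no integer point.*

*Proof.* Given an exact cover instance with $q$ odd, use Gaussian elimination to test whether the system

$$w(U)\equiv0,\qquad w(T)\equiv1\quad(T\in\mathcal F)\pmod 2$$

has a solution. If it has none, output the polytope (2). That polytope has no integer point, because an integer point $(x,y,z)$ would give the solution $w=x-y$.

If the system has a solution, then there is no exact cover, since summing over one would give $w(U)\equiv q\equiv1$. In this case output the fixed square

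$$D:=\{x\in\mathbb R^2:\ |x_1-\tfrac12|+|x_2-\tfrac12|\le\tfrac12\},$$

which has no integer point. It contains $(\frac12,0)$, $(0,\frac12)$ and $(\frac12,\frac12)$. Since $\pi_1$, $\pi_2$ and $\pi_1+\pi_2$ cannot all be odd, $D$ meets every split. The proof of Claim 2 applies to any polytope that contains $u$ and is symmetric about it, so $u\in D'$.

In both cases, the output has split rank $1$ if and only if an exact cover exists. $\square$
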